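# Size–Tightness Lower Bounds for Relaxed Verification of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the multi-level verifier of Chen, Zhang, Si, Li, Boning and Hsieh can be improved. On $K$ trees with $n$ leaves each and nonnegative leaf values, merging groups of $g$ trees takes $O(Kn^g)$ operations and overestimates the maximum score by a factor of at most $\lceil K/g\rceil$. We prove unconditional lower bounds for verifiers that may be tailored to the splits and the perturbation ball, but not to the leaf values. Throughout, $K>g$ are fixed and $n$ grows.

For dynamic programs built from $\max$ and $+$, the trade-off is optimal at every level: any factor below $\lceil K/g\rceil$ requires $n^{g+1-o(1)}$ operations in the worst case. Linear programs of size $Kn^g$ attain the factor $K/g$. Improving it by any fixed amount requires more than $n^{(g-1)/6}$ inequalities when $g\ge3$, and semidefinite programs of size more than $n^{g/2000}$ when $g\ge35$. These exponents do not depend on $K$, and the hard ensembles have polylogarithmically many features.

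## 1 Introduction

Verifying the robustness of a tree ensemble amounts to bounding its score over a ball around an input. The exact problem is NP-complete [18], so many verifiers compute a relaxed upper bound. Chen et al. [9] showed that the leaves reachable together in an $\ell_\infty$ ball form the $K$-cliques of a $K$-partite graph. This gave them an exact algorithm that enumerates at most $n^K$ tuples. It also gave a multi-level algorithm, which enumerates cliques only within groups of trees and enlarges the groups from level to level.

Grouping is a simple relaxation, and each extra tree in a group can multiply its cost by $n$. Two questions follow.

- Can a different way of merging trees and sharing partial results give a better guarantee at a similar cost?
- Can a carefully designed linear or semidefinite relaxation do much better?

We answer both questions negatively in the worst case, for fixed $K>g$, large $n$ and nonnegative leaf values. The verifier can be built from the trees and the ball with unlimited preprocessing. The leaf values are then supplied as its inputs or its objective. In the table, $\eta,\delta\in(0,1)$ are arbitrary constants.

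| Verifier | Factor attained at size $O(Kn^g)$ | Up to this size | the factor is still at least |
|---|---|---|---|
| $(\max,+)$ circuit, $g\ge1$ (Theorem 1) | $\lceil K/g\rceil$ | $n^{g+1-\eta}$ | $\lceil K/g\rceil$ |
| Linear program, $g\ge3$ (Theorem 2) | $K/g$ | $n^{(g-1)/6}$ | $(K-\delta)/g$ |
| Semidefinite program, $g\ge35$ (Theorem 3) | $K/g$ | $n^{g/2000}$ | $(K-\delta)/g$ |

The first row determines the trade-off for $(\max,+)$ circuits. It is a staircase: the guarantee does not improve until one can almost afford groups of $g+1$ trees. At $g=K-1$ it says that the exponent of exhaustive clique enumeration is needed for any factor below $2$. The other two rows show that, for large $g$, convex relaxations can save at most an absolute constant factor in the exponent, however large $K$ is compared with $g$.

## 2 Background and Related Work

**Relaxed verification.** Consider $K$ decision trees with at most $n$ leaves each. Leaf $a$ has value $v_a$, and the ensemble predicts the sign of the sum of the reached values minus a bias $\theta$. Shifting each tree's values and adjusting $\theta$ lets us assume $v\ge0$.

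As in [9], a tuple $C$ of leaves, one per tree, is *valid* if some point of the $\ell_\infty$ ball $\mathrm{Ball}(x,\epsilon)$ reaches all of them. Write $\mathbf 1_C$ for its indicator vector, and put
$$v^*(v)=\max_{C\text{ valid}}\langle v,\mathbf 1_C\rangle .$$
A relaxed verifier computes a function $F$ with $F(v)\ge v^*(v)$ for all $v\ge 0$, and certifies the label $-1$ when $F(v)<\theta$. Its *factor* is the supremum of $F(v)/v^*(v)$ over $v\ge0$ with $v^*(v)>0$.

**Definition 1.** Fix the trees and the ball. We consider three kinds of relaxed verifier.

- A *$(\max,+)$ verifier* computes $F$ from the leaf values and the constant $0$ by a circuit of binary $\max$ and $+$ gates. Its size is the number of these gates.
- An *LP verifier* is a polyhedron $Q$ with an affine map $\pi$ such that $\mathbf 1_C\in\pi(Q)$ for every valid $C$. It computes $F(v)=\sup_{y\in Q}\langle v,\pi(y)\rangle$. Its size is the number of inequalities; variables and equations are free.
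- An *SDP verifier* of size $R$ is defined in the same way, with $Q$ an affine section of the cone of $R\times R$ positive semidefinite matrices.

Both algorithms of [9] are $(\max,+)$ verifiers, with or without their dynamic programming refinement. Relaxing the leaf-consistency constraints of the integer programs in [18, 23] gives LP verifiers.

**The multi-level bound.** Split the trees into $\lceil K/g\rceil$ groups of at most $g$. Maximize over the jointly reachable leaves of each group, and add the maxima. This is the bound of [9], and it resembles mini-bucket elimination [11]. It uses $O(Kn^g)$ gates. Jointly reachable leaves extend to a valid tuple, so each maximum is at most $v^*$ and the factor is at most $\lceil K/g\rceil$.

An LP removes the rounding. For each of the $K$ cyclic windows of $g$ consecutive trees, take a probability distribution on its jointly reachable tuples. Require the windows to agree on the marginal of every leaf, and project to these marginals. There are at most $Kn^g$ inequalities. Each tree lies in $g$ windows, so $gF(v)\le Kv^*(v)$. With diagonal matrices, this is also an SDP verifier.

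**Lower bounds for dynamic programs.** Monotone circuits for *exact* computation are known to be governed by treewidth [19, 20]. Closest to the exact case of Theorem 1, Berkholz and Vinall-Smeeth [5] use graphs without large bicliques to bound factorized representations of all cliques. Jukna and Seiwert [17] study $(\max,+)$ circuits that approximate the optimum from below. A verifier approximates from above, so it may combine incompatible leaves and repeat leaves. Our proof has to control these combinations.

**Lower bounds for convex relaxations.** Braun et al. [6] bound LPs for clique that serve all graphs at once. Bazzi et al. [4] treat a fixed graph, and [27] gives exponential bounds for formulations and their approximations. For a fixed solution size, Gajarský, Hliněný and Tiwary [13] rule out exact formulations of fixed-parameter size. We know of no earlier unconditional bound that locates the factor $K/g$ at size $n^{\Theta(g)}$ for all fixed $K>g$.

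Chalermsook et al. [8] obtained the analogous running-time bound for clique under Gap-ETH. Refutations of ETH were announced in 2026 (see [26]), and we use no hypothesis of this kind.

## 3 Proposed Lower Bounds

We first turn graphs into ensembles, and then treat the three kinds of verifier in turn. Asymptotic notation hides constants that depend only on the fixed parameters. Lemmas 2–6 are proved in the Appendix.

### 3.1 Building Tree Ensembles from Graphs

All our splits compare a feature with $0$, and the example is $x=0$. Features therefore act as bits, and every bit string occurs in $\mathrm{Ball}(0,\epsilon)$ for every $\epsilon>0$.

Let $G$ be a $K$-partite graph with nonempty parts $V_1,\dots,V_K$. Call $G$ *$d$-representable* if each vertex can be given a partial assignment of $d$ bits so that vertices in different parts are adjacent exactly when their assignments do not conflict.

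**Lemma 1.** *Let $G$ be $d$-representable with parts of size at most $q$. There are $K$ trees on $d+K\lceil\log_2q\rceil$ features, each with at most $q(d+1)$ leaves, such that $V_k$ is a set of leaves of tree $k$, and a set of vertices lies in a valid tuple exactly when it is a clique.*

*Proof.* Tree $k$ first selects a vertex $a\in V_k$ using private features. It then tests the bits assigned by $a$ one at a time. A failed test ends in an auxiliary leaf, and passing all tests ends in the leaf $a$. Partial assignments have a common extension exactly when no two conflict. ∎

For a vertex set $U$, let $\mathbf 1_U$ give value $1$ to the leaves in $U$ and $0$ to all others. Then $v^*(\mathbf 1_U)$ is the size of the largest clique in $U$.

### 3.2 Every Level Is Optimal among $(\max,+)$ Verifiers

The hard graph has many cliques but no large biclique.

**Lemma 2.** *For $K\ge2$ and $\eta\in(0,1)$ there is an integer $s$ such that, for all large $q$, some $O(\log q)$-representable $K$-partite graph with parts of size $q$ has at least $q^{K-\eta}$ $K$-cliques and no complete $s\times s$ bipartite subgraph between two parts.*

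Fix such a graph and a circuit for its ensemble. We define the sequences of vertices that a gate *produces*. The input for vertex $a$ produces $(a)$, and other inputs produce nothing. Every other gate produces whatever its children produce. A $+$ gate also produces each concatenation of a sequence from its left child with one from its right child. Induction gives two facts.

- **(P1)** A gate that produces $(a_1,\dots,a_j)$ has value at least $\sum_i v_{a_i}$ on every $v\ge0$.
- **(P2)** A gate with value at least $j$ on $\mathbf 1_C$, for an integer $j\ge1$, produces a sequence of length $j$ with entries in $C$.

We summarize each gate by a bounded number of patterns, which record the vertices that the gate still distinguishes. Put $z=Ks(4K^2)^s$ and $L=4K^2z$.

**Definition 2.** A *pattern* of length $j$, where $1\le j\le K$, consists of part indices $k_1,\dots,k_j$, a graph $H$ on the positions $1,\dots,j$, and vertex sets $Z_1,\dots,Z_j$. Each position $i$ is either *fixed*, with $Z_i=\{c_i\}\subseteq V_{k_i}$, or *free*, with $|Z_i|\le z$. The *type* of the pattern is all this data except the sets $Z_i$.

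A gate *supports* the pattern if, for all vertex sets $Y,\Phi$ with $|Y|\le K-j$ and $|\Phi|\le(K-j)z$, it produces a sequence $(a_1,\dots,a_j)$ with $a_i\in V_{k_i}$ such that:

1. $a_i=c_i$ at fixed positions;
2. at free positions, $a_i\notin\Phi$ and every neighbor of $a_i$ in $Y$ lies in $Z_i$;
3. $a_i$ and $a_{i'}$ are adjacent only if $ii'$ is an edge of $H$.

We use two operations on patterns.

*Joining* concatenates two patterns of total length at most $K$. Positions on opposite sides get an edge of $H$ exactly when both are fixed, or one is fixed and its vertex lies in the other's set $Z$.

*Plucking* adapts an idea of Razborov [24]. It applies to $L$ distinct patterns of one type whose sets $\{(i,b):b\in Z_i\}$ form a sunflower, meaning that an element of two of these sets belongs to all of them. At each fixed position, the $L$ vertices are then all equal or all distinct. Plucking returns one pattern with the same part indices and the same $H$:

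- A fixed position with equal vertices stays fixed.
- A fixed position with distinct vertices becomes free. Its set consists of the vertices adjacent to at least $2z$ of those $L$ vertices.
- A free position gets the intersection of its $L$ sets.

**Lemma 3.** *A $+$ gate supports the join of patterns supported by its left and right children. Plucking patterns supported by a gate gives a pattern supported by that gate.*

These operations lead to the first lower bound.

**Theorem 1.** *Fix $K>g\ge1$ and $\eta\in(0,1)$. For all large $n$ there are $K$ trees, with at most $n$ leaves each and $O(\log n)$ features, such that every $(\max,+)$ verifier of size at most $n^{g+1-\eta}$ admits $0/1$ leaf values $v$ with*
$$v^*(v)=1\qquad\text{and}\qquad F(v)\ge\lceil K/g\rceil .$$

*Proof.* Apply Lemma 2 with $\eta/2$ and $q=\lfloor n/\log^2n\rfloor$, and then Lemma 1.

*Bounded summaries.* There are $O(1)$ types, and each pattern's set has at most $Kz$ elements. By the Erdős–Rado sunflower lemma, there is a constant $M$ such that any collection of more than $M$ patterns admits a pluck.

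We assign a list of supported patterns to each gate, from the inputs upward. The input for a vertex gets the one-position pattern fixed at that vertex, and other inputs get empty lists. Any other gate starts with the union of its children's lists, together with all joins if it is a $+$ gate. While more than $M$ patterns remain, we replace $L$ of them by their pluck.

Only $O(M^2)$ patterns ever appear at a gate $u$. Let $X_u$ be the union of all their sets $Z_i$, so that $|X_u|=O(1)$.

*A clique that no gate sees much of.* For each gate $u$, only $O(q^{K-g-1})$ $K$-cliques have more than $g$ vertices in $X_u$, and for an input none do. The total over all gates is at most $q^{K-\eta+o(1)}<q^{K-\eta/2}$. Hence some $K$-clique $C$ satisfies
$$|C\cap X_u|\le g\quad\text{for every }u.\tag{1}$$

Since $F(\mathbf 1_C)\ge K$, (P2) shows that the output produces a sequence $(c_1,\dots,c_K)$ of vertices of $C$, possibly with repetitions. Unfold its derivation into a rooted tree $\mathcal T$. The nodes of $\mathcal T$ are labelled by gates, its terminals are the $K$ positions, and its binary nodes are the concatenations.

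Track one pattern at each node of $\mathcal T$. Start from the child's pattern, or from the join at a binary node. Whenever the tracked pattern is plucked at that gate, pass to its replacement. Position $i$ stays fixed at $c_i$ until it becomes free, and afterwards $Z_i$ can only shrink. Whether $ii'$ is an edge is decided at the join where the two positions meet. Let $H$ be the graph of the final pattern at the root.

*Edges force subtrees to meet.* Consider the nodes of $\mathcal T$ whose gate $u$ has $c_i\in X_u$. Let $\mathcal T_i$ be their connected component containing terminal $i$. We claim that $\mathcal T_i$ meets $\mathcal T_{i'}$ whenever $ii'\in H$.

Let $w$ be the node where the two positions are joined. At least one of them, say $i'$, is still fixed at that moment, so $w\in\mathcal T_{i'}$. If $i$ is also fixed, then $w\in\mathcal T_i$ too.

Otherwise $c_{i'}\in Z_i$ at the join. Let $w_0$ be the node where $i$ became free, so $w_0\in\mathcal T_i$. Since $Z_i$ only shrinks, it contained $c_{i'}$ along the whole path from $w_0$ to $w$. Thus $w_0\in\mathcal T_{i'}$, which proves the claim.

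*Coloring.* By (1), each node of $\mathcal T$ lies in the subtrees of at most $g$ distinct pairs $(c_i,\mathcal T_i)$. Color these pairs greedily, in order of increasing depth of the subtree's top node. An earlier subtree that meets the current one contains its top node. So $g$ colors suffice to give different colors to distinct pairs whose subtrees meet.

Some color is shared by a set $I$ of at least $\lceil K/g\rceil$ positions. Any two positions in $I$ belong to the same part or are nonadjacent in $H$.

Realize the root pattern by a sequence $(a_1,\dots,a_K)$, using $Y=\Phi=\emptyset$. The set $U=\{a_i:i\in I\}$ is independent, so $v^*(\mathbf 1_U)=1$. By (P1), $F(\mathbf 1_U)\ge|I|$. ∎

### 3.3 A Lower Bound for All Linear Relaxations

For LPs we make the cliques behave like a Reed–Solomon code, as the minterms do in Andreev's monotone function [2]. The difficulty is that boxes impose only pairwise constraints, while a parity check involves many symbols.

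Gowers and Janzer [15] constructed graphs with the required clique structure by prescribing inner products; see also [1]. We give an integer version that small trees can represent. Its encoding is in the spirit of known reductions from exact inner product to orthogonality [10].

**Lemma 4.** *Fix $1\le\kappa<K$ and $\eta\in(0,1)$. For all large $q$ there is a $(\log q)^{O(1)}$-representable $K$-partite graph with parts of size at most $q$ and at least $q^{\kappa-\eta}$ $K$-cliques, in which every $\kappa$-clique has at most one common neighbor in each remaining part.*

Let $K>g\ge3$, and set
$$h=g+1,\qquad \kappa=\lceil 2h/5\rceil,\qquad t=\lfloor 2h/7\rfloor,\qquad \alpha=\frac{6g-4}{35}>\frac{g-1}{6}.$$
Then $1\le t<\kappa<h$. Fix $\gamma\in(0,1)$ and $\eta\in(0,1/6)$, take the graph of Lemma 4, and let $C$ be a uniformly random $K$-clique.

Form $U$ by including each vertex independently with probability $\rho=q^{-\kappa/h-\eta}$. Define
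$$\chi_a=\frac{\mathbf 1[a\in U]}{\rho}-1,\qquad \chi_S=\prod_{a\in S}\chi_a,\qquad W_C=\sum_{S\subseteq C,\ |S|\le t}\gamma^{|S|}\chi_S .$$
The signed weights $W_C$ imitate a distribution on cliques that lie mostly in $U$. They are a damped form of pseudo-calibration [3], which Brown-Cohen and Raghavendra [7] applied to LPs for random constraint satisfaction. Our analysis uses a decomposition in the style of [14, 21]. Write $y^-=\max(-y,0)$.

**Lemma 5.**

*(a) With probability $1-o(1)$, the set $U$ contains no $h$-clique, $\mathbb E_CW_C=1+o(1)$, and $\mathbb E_C\big[W_C\,|U\cap C|\big]\ge\gamma K-o(1)$.*

*(b) Uniformly over all functions $\lambda$ from $K$-cliques to $[0,1]$ that do not depend on $U$,*
$$\mathbb E_U\Big[\big(\mathbb E_C[W_C\lambda(C)]\big)^-\Big]=O\big(q^{-\alpha+(4t+1)\eta}\big).$$

Part (b) says that a single inequality can hardly detect that the weights are signed. An LP therefore needs many inequalities.

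**Theorem 2.** *Fix $K>g\ge3$ and $\delta\in(0,1)$. For all large $n$ there are $K$ trees, with at most $n$ leaves each and $(\log n)^{O(1)}$ features, such that every LP verifier of size at most $n^{(g-1)/6}$ admits $0/1$ leaf values $v$ with*
$$v^*(v)\le g\qquad\text{and}\qquad F(v)>K-\delta .$$

*Proof.* Set $\gamma=1-\delta/(2K)$. Choose $\eta\in(0,1/6)$ so small that
$$(1+\eta)\frac{g-1}{6}<\alpha-(4t+1)\eta .$$
Apply Lemmas 4 and 1 with $q=\lfloor n^{1/(1+\eta)}\rfloor$.

Take an LP verifier with $R\le n^{(g-1)/6}$ inequalities. For each $K$-clique $C$, choose $y_C\in Q$ with $\pi(y_C)=\mathbf 1_C$. Let $\lambda_i(C)$ be the slack of inequality $i$ at $y_C$. Discard the functions $\lambda_i$ that vanish identically, scale the others to have maximum $1$, and add $\lambda_0=1$.

By Lemma 5(b) and the choice of $\eta$, the sum $\sum_i(\mathbb E_C[W_C\lambda_i(C)])^-$ has expectation $o(1)$. By Markov's inequality, we can fix a set $U$ for which this sum is $o(1)$ and the conclusions of Lemma 5(a) hold. In particular, $v^*(\mathbf 1_U)\le g$.

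Suppose that $F(\mathbf 1_U)\le K-\delta$. Farkas' lemma gives numbers $\mu_i\ge0$ with
$$K-\delta-|U\cap C|=\sum_i\mu_i\lambda_i(C)\quad\text{for all }C .$$
Evaluating at a clique where $\lambda_i=1$ shows that $\mu_i\le K$.

Multiply this identity by $W_C$ and average over $C$. The right side becomes at least $-o(1)$. The left side becomes at most $K-\delta-\gamma K+o(1)=-\delta/2+o(1)$. This is a contradiction. ∎

### 3.4 Relaxations Beyond Linear Programming

For SDPs we use a theorem of Lee, Raghavendra and Steurer. For $f:\{0,1\}^D\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}f$ be the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$. Let $M^f_N$ be the matrix with entries $f(y_S)$, indexed by the $D$-subsets $S$ of $[N]$ and by $y\in\{0,1\}^N$. The *psd rank* of a matrix is the least $R$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with $R\times R$ positive semidefinite matrices $A_i,B_j$.

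> **[22, Theorem 1.8].** For each such $f$ there is $c_f>0$ such that, for all $N\ge2D$, the psd rank of $M_N^f$ is at least $c_f(N/\log N)^{(\deg_{\rm sos}f-2)/4}$.

To apply it we need $K$ predicates, each reading an $O(1/g)$ fraction of the variables. No $g+1$ of them may hold together, yet refuting all $K$ must take linear degree. The constants must not deteriorate with $K$.

Our construction places parity checks on the rows and columns of a matrix. It distributes them by covering sets as in [8], and its degree bound uses the method of Grigoriev [16] and Schoenebeck [25].

**Lemma 6.** *Fix $K>g\ge35$. For arbitrarily large $D$ there are predicates $P_1,\dots,P_K$ on $\{0,1\}^D$, each depending on at most $4D/g$ variables, such that $\sum_kP_k\le g$ everywhere and*
$$\deg_{\rm sos}\Big(K-\delta-\sum_kP_k\Big)>D/100\quad\text{for every }\delta\in(0,1).$$

**Theorem 3.** *Fix $K>g\ge35$ and $\delta\in(0,1)$. For all large $n$ there are $K$ trees, of depth at most $\log_2n$ on $O(\log n)$ features, such that every SDP verifier of size at most $n^{g/2000}$ admits $0/1$ leaf values $v$ with $v^*(v)\le g$ and $F(v)>K-\delta$.*

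*Proof.* Fix $D>1000$ as in Lemma 6, and put $f=K-\delta-\sum_kP_k$. Let $N$ be the largest power of two with $N^{4D/g}\le n$.

The features encode $D$ pointers $p_1,\dots,p_D\in[N]$ in binary. Tree $k$ reads the pointers of the variables on which $P_k$ depends, so its depth is at most $\log_2n$. For $y\in\{0,1\}^N$, define leaf values $v^y$ by letting tree $k$ output $P_k(y_{p_1},\dots,y_{p_D})$. Then $v^*(v^y)\le g$.

Suppose an SDP verifier of size $R$ has $F(v^y)\le K-\delta$ for every $y$. Restrict to the smallest face of the cone that contains $Q$, so that the program is strictly feasible. Duality then gives $A_y\succeq0$ and $\mu_y\ge0$ with
$$K-\delta-\langle v^y,\pi(B)\rangle=\operatorname{tr}(A_yB)+\mu_y\quad\text{for all }B\in Q.$$

For $S=\{p_1<\dots<p_D\}$, choose $B\in Q$ projecting to the tuple reached by these pointers. The left side is then $f(y_S)$. Hence $M^f_N$ has psd rank at most $R+1$, and the quoted theorem gives
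$$R+1\ge n^{\,g/1600-g/(8D)-o(1)} .$$
Since $D>1000$, this forces $R>n^{g/2000}$ for large $n$. ∎

### 3.5 Certified Radii and Scope

Each theorem gives a failure of certification. Prescribe any $\epsilon>0$ and any verifier of the stated size for $\mathrm{Ball}(0,\epsilon)$. Take the leaf values from the theorem, and a bias with $v^*(v)<\theta<F(v)$. The ensemble then predicts $-1$ everywhere, so its true robustness radius is infinite, but the verifier does not certify radius $\epsilon$. In Theorems 2 and 3 with $K>2g$, one can take $\theta=K/2$, which is an ordinary majority vote.

The exponent in Theorem 1 is sharp. Theorems 2 and 3 determine the exponent only up to an absolute constant factor, and we do not know whether $1/6$ or $1/2000$ can be raised to $1$. All three results are worst-case and asymptotic, so they are consistent with the tight bounds observed on trained models in [9]. They do not cover methods that branch or add cuts according to the leaf values, such as the search procedure of [12].

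## A Proof of Lemma 2

Let $s=\lceil22K^2/\eta\rceil$ and $b=\lceil10s\ln q\rceil$. Reserve $b$ bits for each pair of parts $k<l$. Every vertex of $V_k\cup V_l$ picks each of these bits independently with probability $1/s$. Vertices of $V_k$ assign $1$ to the bits they pick, and vertices of $V_l$ assign $0$. This defines an $O(\log q)$-representable graph.

Fix $s$ vertices in each of two parts. A given reserved bit creates a conflict between the two sets with probability $(1-(1-1/s)^s)^2>1/3$. So the sets form a biclique with probability at most $e^{-b/3}\le q^{-3s}$. By a union bound, some $s\times s$ biclique exists with probability at most $K^2q^{-s}$.

The expected fraction of the $q^K$ tuples that are cliques is
$$(1-s^{-2})^{b\binom K2}\ge e^{-bK^2/s^2}\ge q^{-11K^2/s}\ge q^{-\eta/2}.$$
This fraction is at most $1$, so it is at least $q^{-\eta}$ with probability at least $q^{-\eta/2}-q^{-\eta}$. For large $q$ this exceeds $K^2q^{-s}$, and some outcome has both properties. ∎

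## B Proof of Lemma 3

*Joining.* Let the patterns be $P$ and $P'$, of lengths $j$ and $j'$. Take $|Y|\le K-j-j'$ and $|\Phi|\le(K-j-j')z$.

First realize $P$, adding the fixed vertices of $P'$ to $Y$ and the sets of the free positions of $P'$ to $\Phi$. Then realize $P'$, adding the $j$ vertices just obtained to the original $Y$. Both requests respect the size limits. The concatenation satisfies conditions 1 and 2, and satisfies condition 3 within each side.

Suppose that $a_i$ from $P$ is adjacent to $a_{i'}$ from $P'$.

- If $i'$ is free, then $a_i\in Z_{i'}$. The free positions of $P$ avoided this set, so $i$ is fixed and $c_i\in Z_{i'}$.
- If $i'$ is fixed and $i$ is free, then $c_{i'}\in Z_i$.
- Otherwise both positions are fixed.

In each case $ii'$ is an edge of the join.

*Plucking.* We first check that the set $Z_i$ of a newly free position has size at most $z$. Any $s$ of its $L$ distinct vertices have fewer than $s$ common neighbors in each part. Double counting gives
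$$|Z_i|\le Ks\binom Ls\Big/\binom{2z}s\le Ks(L/z)^s=z .$$

Now fix $Y$ and $\Phi$, and let $Z_i$ denote the sets of the new pattern. Discard one of the $L$ patterns if any of the following holds.

- Its vertex at a newly free position lies in $\Phi$. This discards at most $K^2z$ patterns.
- Its vertex at a newly free position $i$ is adjacent to some $b\in Y\setminus Z_i$. Each pair $(i,b)$ discards fewer than $2z$ patterns, for a total of at most $2K^2z$.
- Its set at a previously free position $i$ contains some $b\in Y\setminus Z_i$. By the sunflower property each pair $(i,b)$ discards at most one pattern, for a total of at most $K^2$.

Fewer than $4K^2z=L$ patterns are discarded. A realization of any survivor, for the same $Y$ and $\Phi$, realizes the new pattern. ∎

## C Proof of Lemma 4

Let $D=\lceil3\kappa^2/\eta\rceil$, $B=K^\kappa$ and $M=\lfloor q^{1/D}/B\rfloor$. Consider the vector-valued polynomials
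$$y(k)=\sum_{j<\kappa}k^js_j,\qquad s_j\in\{0,\dots,M-1\}^D .$$
Their values at $k=1,\dots,K$ lie in the grid $\{0,\dots,BM-1\}^D$, which has at most $q$ points.

The matrix $(\langle s_j,s_{j'}\rangle)$ takes at most $(DM^2)^{\kappa^2}$ values, and it determines the matrix $\Gamma_{kl}=\langle y(k),y(l)\rangle$. So for large $q$, one matrix $\Gamma$ is shared by at least
$$M^{D\kappa}/(DM^2)^{\kappa^2}=\Omega(q^{\kappa-2\eta/3})\ge q^{\kappa-\eta}$$
polynomials. Fix this $\Gamma$.

Let $V_k$ be a copy of the set of grid points $y$ with $\|y\|^2=\Gamma_{kk}$. For $k\ne l$, join $y\in V_k$ to $y'\in V_l$ when $\langle y,y'\rangle=\Gamma_{kl}$. The chosen polynomials give distinct $K$-cliques.

*Unique extension.* Let $J$ be a set of $\kappa$ parts, and let $l\notin J$. Lagrange interpolation gives reals $\beta_k$ with $y(l)=\sum_{k\in J}\beta_ky(k)$ for every polynomial of degree less than $\kappa$. For any clique $(y_k)_{k\in J\cup\{l\}}$, the number $\|y_l-\sum_{k\in J}\beta_ky_k\|^2$ is determined by $\Gamma$. It is zero for the chosen polynomials, and hence for every clique. So the vertices in the parts $J$ determine $y_l$.

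*Representation.* Take the first $\lceil\log_2(Dq^2)\rceil+1$ primes. Their product exceeds every difference $|\langle y,y'\rangle-\Gamma_{kl}|$. Create a bit for each pair $k<l$, each such prime $p$, and each $u\in\mathbb Z_p^D$. There are $(\log q)^{O(1)}$ bits.

A vertex $y\in V_k$ assigns $1$ to this bit if $y\equiv u\pmod p$. A vertex $y'\in V_l$ assigns $0$ to it if $\langle u,y'\rangle\not\equiv\Gamma_{kl}\pmod p$. The two vertices conflict exactly when $\langle y,y'\rangle$ and $\Gamma_{kl}$ differ modulo one of the primes, that is, exactly when they differ as integers. ∎

## D Proof of Lemma 5

By Lemma 4, every vertex set $S$ satisfies
$$\Pr_C[S\subseteq C]\le q^{\eta-\min(|S|,\kappa)}.\tag{2}$$
Also $\kappa/h<0.65$ and $\eta<1/6$, so $q^{\eta}/(q\rho)=o(1)$, and in particular $\rho\ge1/q$.

The variables $\chi_a$ are independent and have mean zero. They satisfy $\chi_a\ge-1$, $|\chi_a|\le1/\rho$, $\mathbb E|\chi_a|\le2$, and $\mathbb E|\chi_a|^j\le\rho^{1-j}$ for $j\ge2$. For $J\subseteq[K]$, let $C_J$ be the set of vertices of $C$ in the parts indexed by $J$.

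**Part (a).** An $h$-clique is determined by its parts and by its first $\kappa$ vertices. So $U$ contains one with probability at most $2^Kq^\kappa\rho^h=o(1)$.

For $1\le|J|\le t+1\le\kappa$, orthogonality of the functions $\chi_S$ and (2) give
$$\mathbb E_U\big[(\mathbb E_C\chi_{C_J})^2\big]\le q^\eta(q\rho)^{-|J|}=o(1).$$
With probability $1-o(1)$, all these averages $\mathbb E_C\chi_{C_J}$ are therefore $o(1)$. In that event $\mathbb E_CW_C=1+o(1)$.

Let $a$ be the vertex of $C$ in part $k$, and put $W'_j=\sum_{S\subseteq C\setminus\{a\},\,|S|\le j}\gamma^{|S|}\chi_S$. Since $W_C=W'_t+\gamma\chi_aW'_{t-1}$, we have
$$\mathbf 1[a\in U]\,W_C=(1+\chi_a)\big(\rho W'_t+\gamma(1-\rho)W'_{t-1}\big).$$
This is a combination of the $\chi_{C_J}$ with $|J|\le t+1$. Its coefficients lie in $[0,1]$ and do not depend on $C$, and its constant term is $\rho+\gamma(1-\rho)\ge\gamma$. In the event above, its average over $C$ is at least $\gamma-o(1)$. Summing over $k$ proves (a).

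**Part (b).** Put $\sigma=q^\eta/\rho=q^{\kappa/h+2\eta}$ and $\tau=q^{-\alpha+(4t+1)\eta}$.

*Step 1: decomposition.* For $t<j\le2t$ we have
$$\min(j,\kappa)-j\kappa/h\ge\alpha.\tag{3}$$
Indeed, if $j\le\kappa$, the left side is at least $\frac{2h}7(\frac35-\frac1h)=\alpha$. If $j>\kappa$, it equals $\kappa(1-j/h)\ge\frac{2h}5\cdot\frac37>\alpha$.

Start with the measure $m(C)=\lambda(C)\Pr[C]$. Write $m[S]$ for the mass of the cliques containing $S$, so that $m[\emptyset]\le1$ is the total mass.

While $m[\emptyset]>\tau$, choose an inclusion-maximal vertex set $T$ subject to
$$|T|\le2t\qquad\text{and}\qquad m[T]\ge\sigma^{-|T|}m[\emptyset].$$
The empty set qualifies, so $T$ exists. If $|T|>t$, then (2) and (3) would give $m[\emptyset]\le\tau$. Hence $|T|\le t$.

Remove from $m$ its restriction to the cliques containing $T$, and let $\nu$ be this restriction normalized to a probability distribution. By maximality of $T$,
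$$\Pr_{C\sim\nu}[S\subseteq C]\le\sigma^{-|S|}\quad\text{whenever }S\cap T=\emptyset\text{ and }|S|\le t.\tag{4}$$

The support shrinks at each step, so the process ends. It writes the original measure as a nonnegative combination of such distributions $\nu$, with total weight at most $1$, plus a remainder of mass at most $\tau$. None of this depends on $U$.

Since $\mathbb E_U|W_C|\le3^K$, the remainder contributes $O(\tau)$ to the expected negative part. As $q^{-K}\le\tau$, it suffices to prove that each piece satisfies
$$\mathbb E_U\big[(\mathbb E_\nu W_C)^-\big]=O(q^{-K}).\tag{5}$$

*Step 2: concentration outside $T$.* Let $J$ be a nonempty set of at most $t$ parts, none of which meets $T$. Put $X_J=\mathbb E_\nu\chi_{C_J}$ and $p=\lceil2K/\eta\rceil$. With $A_1,\dots,A_{2p}$ independent copies of $C_J$ under $\nu$,
$$\mathbb E_UX_J^{2p}=\mathbb E_{A_1,\dots,A_{2p}}\,\mathbb E_U\prod_i\chi_{A_i}.$$

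Let
$$Z=\sum_i|A_i\cap(A_1\cup\dots\cup A_{i-1})|=2p|J|-\Big|\bigcup_iA_i\Big| .$$
The inner expectation vanishes unless every vertex of the union occurs at least twice. In that case $Z\ge p$, and the inner expectation is at most $\rho^{-Z}\le\sigma^Zq^{-\eta p}$.

For any fixed vertex set $Y$, (4) gives
$$\mathbb E\,\sigma^{|A_i\cap Y|}\le\sum_{S\subseteq Y}\sigma^{|S|}\Pr[S\subseteq A_i]\le2^{|Y|}.$$
Exposing the $A_i$ in order shows that $\mathbb E\,\sigma^Z\le(2^{2pK})^{2p}=O(1)$. Thus $\mathbb E_UX_J^{2p}=O(q^{-2K})$.

Put $\zeta=((1-\gamma)/4)^K$. By Markov's inequality, all the $|X_J|$ are at most $\zeta$, except with probability $O(q^{-2K})$.

*Step 3: positivity.* Split each set $S$ in the definition of $W_C$ into its portions inside and outside $T$. This gives
$$\mathbb E_\nu W_C=\prod_{a\in T}(1+\gamma\chi_a)+\sum_{T'\subseteq T}\gamma^{|T'|}\chi_{T'}\sum_{1\le|J|\le t-|T'|}\gamma^{|J|}X_J,$$
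where $J$ ranges over sets of parts that do not meet $T$.

Since $\chi_a\ge-1$, we have $1+\gamma|\chi_a|\le\frac2{1-\gamma}(1+\gamma\chi_a)$. When all $|X_J|\le\zeta$, the second term therefore has absolute value at most
$$2^K\zeta\prod_{a\in T}(1+\gamma|\chi_a|)\le\prod_{a\in T}(1+\gamma\chi_a),$$
and so $\mathbb E_\nu W_C\ge0$.

On the exceptional event, which has probability $O(q^{-2K})$, we use $|W_C|\le2^K\rho^{-t}\le2^Kq^K$. This proves (5). ∎

## E Proof of Lemma 6

*Construction.* Let $m=\lceil g/2\rceil\ge18$. Let $\Lambda=[m]^K\times[\ell_0]$, where $\ell_0$ is a large multiple of $18$, and write $\ell=|\Lambda|$. Let $R_k\subseteq\Lambda$ consist of the elements whose $k$-th coordinate is $1$. Then $|R_k|=\ell/m$. Any $g+1$ of these sets together miss a fraction $(1-1/m)^{g+1}\le e^{-2}<1/7$ of $\Lambda$.

The binary entropy of $1/6$ is less than $2/3$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal D\subseteq\mathbb F_2^\Lambda$ of dimension $\ell/3$ and distance at least $\ell/6$. Choose a set $I$ of $\ell/3$ coordinates onto which $\mathcal D$ projects bijectively. The bilinear form $\sum_{i\in I}u_iw_i$ is then nondegenerate on $\mathcal D$.

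The variables are the $D=\ell^2$ entries of a matrix $X\in\mathbb F_2^{\Lambda\times\Lambda}$. The conditions on row $i$ and on column $j$ are, respectively,
$$\sum_jw_jX_{ij}=0\ \ \text{for all }w\in\mathcal D,\qquad\qquad\sum_iu_iX_{ij}=u_j\mathbf 1[j\in I]\ \ \text{for all }u\in\mathcal D .$$
Let $P_k=1$ when all rows and columns indexed by $R_k$ satisfy their conditions. This predicate depends on at most $2\ell^2/m\le4D/g$ variables.

*At most $g$ predicates hold.* Suppose that $g+1$ of them hold. The codewords supported on the union of their sets $R_k$ form a space of dimension more than $\ell/3-\ell/7>\frac12\dim\mathcal D$. A nondegenerate form cannot vanish identically on such a space, so it contains $u,w$ with $\sum_{i\in I}u_iw_i=1$. The row conditions give $u^{\top}Xw=0$, while the column conditions give $u^{\top}Xw=1$. This is a contradiction.

*Degree.* A *combination* $\xi$ assigns a codeword of $\mathcal D$ to each row and each column. Let $|\xi|$ be the number of nonzero codewords it uses. Adding the corresponding equations gives an equation $\langle A(\xi),X\rangle=b(\xi)$, where $A$ and $b$ are linear in $\xi$.

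Entries cancel only where a used row meets a used column, and there are at most $|\xi|^2/4$ such places. The Hamming weight of $A(\xi)$ therefore satisfies
$$\operatorname{wt}A(\xi)\ge|\xi|\,\ell/6-|\xi|^2/2 .$$
The right side is positive for $0<|\xi|\le2\ell/9$, and is at least $D/81$ for $\ell/9\le|\xi|\le2\ell/9$. Call $\xi$ *short* if $|\xi|\le\ell/9$. We obtain two facts.

1. Distinct short combinations have distinct matrices $A(\xi)$.
2. If $\xi$ and $\xi'$ are short and $\operatorname{wt}A(\xi+\xi')\le D/100$, then $\xi+\xi'$ is short.

By fact 1, we can define a linear functional on all real functions of $X$ by
$$\tilde{\mathbb E}\,(-1)^{\langle A,X\rangle}=\begin{cases}(-1)^{b(\xi)}&\text{if }A=A(\xi)\text{ for a short }\xi,\\0&\text{otherwise.}\end{cases}$$
It has $\tilde{\mathbb E}\,1=1$.

The predicate $P_k$ is the average of $(-1)^{b(\xi)+\langle A(\xi),X\rangle}$ over the combinations supported on its $2\ell/m\le\ell/9$ rows and columns. These combinations are all short, so $\tilde{\mathbb E}P_k=1$. Hence
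$$\tilde{\mathbb E}\Big(K-\delta-\sum_kP_k\Big)=-\delta<0 .$$

It remains to show that $\tilde{\mathbb E}$ is nonnegative on squares of functions of degree at most $D/200$. Among matrices of weight at most $D/200$, relate $A$ to $A'$ if $A+A'=A(\xi)$ for a short $\xi$. By fact 2, this is an equivalence relation, and the signs $(-1)^{b(\xi)}$ multiply along it.

Pick a representative $A_0$ in each class, and put $e_A=\tilde{\mathbb E}(-1)^{\langle A+A_0,X\rangle}$ for $A$ in that class. Then $\tilde{\mathbb E}(-1)^{\langle A+A',X\rangle}$ equals $e_Ae_{A'}$ within a class and $0$ across classes. For any real coefficients $c_A$,
$$\tilde{\mathbb E}\Big(\sum_Ac_A(-1)^{\langle A,X\rangle}\Big)^2=\sum_{\text{classes}}\Big(\sum_{A\text{ in the class}}c_Ae_A\Big)^2\ge0 .$$
Therefore $\deg_{\rm sos}(K-\delta-\sum_kP_k)>D/100$. ∎
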